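\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[margin=2.8cm]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{font=\textnormal}
\usepackage{hyperref}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Lap}{\mathcal{L}}
\let\Re\relax\DeclareMathOperator{\Re}{Re}
\let\Im\relax\DeclareMathOperator{\Im}{Im}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\title{On the autocorrelations of non-negative solutions of SDDEs and of invertible CARMA processes}
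\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which autocorrelation functions can be approximated by those of non-negative causal solutions of subordinator-driven stochastic delay differential equations (SDDEs). A continuous function which equals one at the origin and vanishes at infinity is shown to be a uniform limit of such autocorrelation functions if and only if it is completely positive. The approximating models can be taken to be invertible CARMA($p,p-1$) processes, and for $r>2$ the convergence can be had in $L^r$ as well if the target belongs to $L^r$. The exponent is sharp. For $1\leq r\leq 2$, the autocorrelation function of an exponentially decaying causal kernel is such a limit in $L^r$ if and only if the minimum-phase version of the kernel is non-negative, and this fails for some non-negative CARMA processes.
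\end{abstract}

\section{Introduction}
A stationary model for a quantity such as volatility has two tasks: it must stay non-negative, and it must reproduce the dependence seen in the data. The first is accomplished by any moving average
\begin{equation}\label{MA}
X_t=\int_{-\infty}^t g(t-s)\dd L_s,\qquad t\in\R,
\end{equation}
of a subordinator $(L_t)_{t\in\R}$ with a kernel $g\geq0$. The prototype is the Ornstein--Uhlenbeck model of Barndorff-Nielsen and Shephard \cite{BNS}, in which $g$ and the autocorrelation function are both exponential. It is for the sake of the second task that one passes to continuous-time ARMA (CARMA) processes, or to stochastic delay differential equations (SDDEs)
\begin{equation}\label{SDDE}
\mathrm{d} X_t=\int_{[0,\infty)}X_{t-s}\,\phi(\mathrm{d} s)\dd t+\mathrm{d} L_t,\qquad t\in\R.
\end{equation}
An attraction of \eqref{SDDE} is that it is invertible: the noise can be read off from the past of $X$. Without a sign constraint, invertibility costs nothing at the level of second moments, since a kernel has the same autocorrelation function as its minimum-phase version. However, the minimum-phase version of a non-negative kernel may take negative values. This raises the question of how much flexibility is lost when non-negativity and invertibility are imposed together.

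Earlier work has concentrated on deciding whether a given model is non-negative. For CARMA processes, conditions on the zeroes of the two polynomials were given by Ball \cite{Ball} and by Tsai and Chan \cite{TC}, and Ball's condition was later relaxed by Taghavian, Drummond and Johansson \cite{TDJ}. Nielsen and Rohde \cite{NR} proved that the solution of \eqref{SDDE} is non-negative when $\phi$ is non-negative on $(0,\infty)$, and Benth and Karbach \cite{BK} treated CARMA processes with values in cones. Concerning second moments, it is known that non-negativity leads to completely positive matrices; see \cite{PS} for multivariate subordinators and \cite{EL} for random fields. We are not aware of earlier results that determine the range of autocorrelations under both constraints.

In this paper we show that the answer depends on how the error is measured, and that it changes at $L^2$. In the uniform norm, and in $L^r$ for $r>2$, nothing is lost. Among continuous functions in these spaces with $\rho(0)=1$ and $\rho(\pm\infty)=0$, the limits of autocorrelation functions of non-negative solutions of \eqref{SDDE} are exactly the completely positive ones (Theorem~\ref{universal}). In $L^r$ for $1\leq r\leq2$, on the other hand, the autocorrelation function of an exponentially decaying causal kernel can be approximated if and only if the minimum-phase version of that kernel is already non-negative (Theorem~\ref{rigid}). These results are stated in Section~\ref{secSDDE}. There we also show that the condition of \cite{NR} forces the autocorrelation function to be supermultiplicative, so that negative delayed feedback is indispensable for the first result. Section~\ref{secCARMA} deals with CARMA processes, including the exact matching of finitely many autocorrelations, and all proofs are collected in Section~\ref{proofs}.

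\paragraph*{Preliminaries}
Throughout, $(L_t)_{t\in\R}$ is a two-sided subordinator with $0<\operatorname{Var}(L_1)<\infty$. We write $\C_+=\{z\in\C:\Re z\geq0\}$ and $\T=\{w\in\C:|w|=1\}$. Functions on $[0,\infty)$ are extended by zero, and $\Lap[g](z)=\int_\R e^{-zt}g(t)\dd t$. For a real non-zero $g\in L^2(\R)$ put
\[
\gamma_g(t)=\int_\R g(s+t)g(s)\dd s\qquad\text{and}\qquad\rho_g=\gamma_g/\gamma_g(0),
\]
so that $\rho_g$ is the autocorrelation function of \eqref{MA}. By Young's inequality, if $g_n\to g$ in $L^1$ and $L^2$, then $\rho_{g_n}\to\rho_g$ in $L^r$ for all $r\in[1,\infty]$.

A square matrix is \emph{completely positive} if it equals $\boldsymbol B\boldsymbol B^\top$ for a rectangular matrix $\boldsymbol B$ with non-negative entries. Such matrices form a closed convex cone \cite{BSM}. We call $\rho\colon\R\to\R$ completely positive if the matrix $(\rho(t_j-t_k))_{j,k}$ is completely positive for every choice of finitely many points $t_j$.

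We use some standard facts on Hardy spaces (see \cite[Chapter~II]{Garnett}). A holomorphic function on an open half-plane is \emph{outer} if it has no zeroes and the logarithm of its modulus is the Poisson integral of its boundary values. For each real non-zero $g\in L^2[0,\infty)$ there is a unique real $g_*\in L^2[0,\infty)$ such that $\gamma_{g_*}=\gamma_g$ and $\Lap[g_*]$ is outer on $\{\Re z>0\}$ and positive on $(0,\infty)$. It is called the \emph{minimum-phase version} of $g$. As $g$ is the image of $g_*$ under a causal isometry (multiplication by the inner factor of $\Lap[g]$),
\begin{equation}\label{energy}
\int_t^\infty g_*(s)^2\dd s\leq\int_t^\infty g(s)^2\dd s,\qquad t\geq0.
\end{equation}

\section{Stochastic delay differential equations and their autocorrelations}\label{secSDDE}
Let $\phi$ be a finite signed measure on $[0,\infty)$ with $\int t^2\,|\phi|(\mathrm{d} t)<\infty$. We always impose the causality condition
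\begin{equation}\label{causal}
h_\phi(z)\coloneqq z-\int_{[0,\infty)}e^{-zt}\,\phi(\mathrm{d} t)\neq0\qquad\text{for all }z\in\C_+.
\end{equation}
A solution of \eqref{SDDE} is understood to be stationary with finite mean. The first assertion below is due to Basse-O'Connor et al.\ \cite{BNPR}, and the others are Theorems~2.5 and~2.7 of \cite{NR}.

\begin{theorem}[\cite{BNPR,NR}]\label{known}
Under \eqref{causal}, the equation \eqref{SDDE} has a unique solution. It is of the form \eqref{MA}, with the kernel $g_\phi$ determined by $\Lap[g_\phi]=1/h_\phi$. The solution is non-negative if and only if $g_\phi\geq0$ almost everywhere, and this is the case if
\begin{equation}\label{NRcond}
\eta\coloneqq\phi(\,\cdot\,\cap(0,\infty))\quad\text{is a non-negative measure.}
\end{equation}
\end{theorem}

Since $\log|h_\phi(z)/(1+z)|$ is bounded and continuous on $\C_+$, the function $1/h_\phi$ is outer. The set to be studied is
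\[
\mathcal R\coloneqq\{\rho_{g_\phi}:\phi\text{ satisfies \eqref{causal} and }g_\phi\geq0\}.
\]
We first note that \eqref{NRcond} carries a hidden restriction on the autocorrelations.

\begin{proposition}\label{supermult}
If \eqref{causal} and \eqref{NRcond} hold, then $\rho=\rho_{g_\phi}$ satisfies
\begin{equation}\label{smIneq}
\rho(s+t)\geq\rho(s)\rho(t),\qquad s,t\in\R.
\end{equation}
\end{proposition}

One might expect some weaker inequality of this type to separate $\mathcal R$ from the autocorrelation functions of general non-negative moving averages. Our first main result shows that there is none.

\begin{theorem}\label{universal}
Let $r\in(2,\infty]$, and let $\rho\in L^r(\R)$ be a real continuous function with $\rho(0)=1$ and $\rho(t)\to0$ as $|t|\to\infty$. The following are equivalent:
\begin{enumerate}[(i)]
\item\label{u1} $\rho$ is completely positive.
\item\label{u2} $\rho_{g_n}\to\rho$ pointwise for some non-negative functions $g_n\in L^2(\R)$.
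\item\label{u3} $\|\rho_n-\rho\|_\infty+\|\rho_n-\rho\|_r\to0$ for some $\rho_n\in\mathcal R$.
\end{enumerate}
\end{theorem}

In particular, the autocorrelation function of any non-negative moving average can be reproduced, to any accuracy and at all lags simultaneously, by a non-negative solution of an SDDE. The error of our approximation includes a large number of small echoes at distant lags, and these are negligible in $L^r$ only for $r>2$. The second main result shows that no other construction can remove this restriction on $r$.

\begin{theorem}\label{rigid}
Let $r\in[1,2]$, and let $g\colon[0,\infty)\to\R$ satisfy $0<\int_0^\infty e^{at}g(t)^2\dd t<\infty$ for some $a>0$. Then $\|\rho_n-\rho_g\|_r\to0$ for some $\rho_n\in\mathcal R$ if and only if $g_*\geq0$ almost everywhere.
\end{theorem}

\begin{example}\label{step}
Let $g$ take the values $5,11,1,0,4$ on $[0,1),\dots,[4,5)$ and vanish elsewhere. With $w=e^{-z}$,
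\[
\Lap[g](z)=(1+2w)(5+w-w^2+2w^3)\,\frac{1-e^{-z}}{z}.
\]
The cubic has no zeroes in $|w|\leq1$, and the last factor is outer because its numerator and denominator have positive real parts. Hence $g_*$ is obtained by replacing $1+2w$ with $2+w$, and it takes the values $10,7,-1,3,2$. The function $\rho_g$ is piecewise linear, and $163\rho_g$ equals $163,66,9,44,20,0$ at the lags $0,1,\dots,5$.

By Theorems~\ref{universal} and~\ref{rigid}, $\rho_g$ lies in the $L^r$-closure of $\mathcal R$ if and only if $r>2$. Moreover, $(\rho_g(1)-0.06)^2>\rho_g(2)+0.06$. By \eqref{smIneq}, no equation satisfying \eqref{NRcond} comes within uniform distance $0.06$ of $\rho_g$.
\end{example}

\section{Autocorrelations of non-negative CARMA processes}\label{secCARMA}
Let $P$ and $Q$ be real monic polynomials of degrees $p>q$, where $P$ has no zeroes in $\C_+$. The associated causal CARMA($p,q$) process is the moving average \eqref{MA} with $\Lap[g]=Q/P$. It is invertible if $Q$ has no zeroes in $\C_+$. A causal and invertible CARMA($p,p-1$) process solves an SDDE with $h_\phi=P/Q$ (see \cite{BNPR} or \cite[Example~2.3]{NR}), so its autocorrelation function belongs to $\mathcal R$ whenever the process is non-negative. These finite-dimensional models are enough for our approximations.

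\begin{theorem}\label{CARMA}
In Theorem~\ref{universal}\ref{u3} and in Theorem~\ref{rigid}, the functions $\rho_n$ can be taken to be the autocorrelation functions of non-negative, causal and invertible CARMA($p_n,p_n-1$) processes with autoregressive polynomials $(z+m_n)^{p_n}$, $m_n>0$.
\end{theorem}

When only finitely many lags are of interest, as in the method of moments, the approximation can be made exact away from the boundary of the feasible set.

\begin{corollary}\label{exact}
Let $0<t_1<\dots<t_d$, and let $\mathcal V\subseteq\R^d$ be the convex set of vectors $(\rho(t_1),\dots,\rho(t_d))$, where $\rho$ is continuous, completely positive, equal to one at the origin and vanishing at infinity. Every interior point of $\mathcal V$ is the vector of autocorrelations at $t_1,\dots,t_d$ of a non-negative, causal and invertible CARMA($p,p-1$) process, for some $p$.
\end{corollary}

A CARMA process is usually made invertible by reflecting zeroes of $Q$. Let $Q_*$ be the monic polynomial obtained from $Q$ by replacing each zero $\beta$ with $\Re\beta>0$ by $-\bar\beta$. If this operation destroys non-negativity, then raising the order does not help in the least squares sense.

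\begin{corollary}\label{reflect}
The autocorrelation function of the causal CARMA process associated with $(P,Q)$ lies in the $L^2$-closure of $\mathcal R$ if and only if the kernel associated with $(P,Q_*)$ is non-negative. There are non-negative causal CARMA($p,p-1$) processes for which this fails.
\end{corollary}

\begin{remark}
We do not estimate the order needed for a given accuracy in Theorem~\ref{CARMA}. The core of the proof is a statement in discrete time, Lemma~\ref{discrete}. It says that, for $r>2$, the autocorrelation sequence of any finite moving average with non-negative weights is an $\ell^r$-limit of those of invertible ones with non-negative weights.
\end{remark}

\section{Proofs}\label{proofs}
The first proof uses that, under \eqref{NRcond}, $g_\phi$ is a $p$-function in the sense of Kingman \cite{Kingman}. Reading the autocorrelation of a renewal sequence as a meeting probability is an idea found in Hammond and Sheffield \cite{HS}.

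\begin{proof}[Proof of Proposition~\ref{supermult}]
Put $\lambda=-\phi(\{0\})$. Condition \eqref{causal} forces $h_\phi(0)>0$, that is, $\eta((0,\infty))<\lambda$. Consider the right-continuous strong Markov process $Z$ on $[0,\infty]$, $Z_0=0$, which behaves as follows. It waits at $0$ for an exponential time of rate $\lambda$. It then jumps according to $\eta/\lambda$, the missing mass being placed at the absorbing state $\infty$, and moves back to $0$ at unit speed. Conditioning on the first excursion shows that $g(t)\coloneqq\Prob(Z_t=0)$ satisfies $(z+\lambda)\Lap[g](z)=1+\Lap[g](z)\int e^{-zt}\eta(\mathrm{d} t)$. Thus $g=g_\phi$.

Fix $s\geq0$, let $Z'$ be an independent copy of $Z$, and set $\tau=\inf\{v\geq0:Z_{s+v}=Z'_v=0\}$. The strong Markov property of $(Z_{s+v},Z'_v)_{v\geq0}$ at $\tau$ gives
\[
g(s+t+v)g(v)\geq\E[g(t+v-\tau)g(v-\tau);\tau<\infty],\qquad t,v\in\R,
\]
with equality for $t=0$. Integration over $v$ yields $\rho(s+t)\geq\Prob(\tau<\infty)\rho(t)$ and $\rho(s)=\Prob(\tau<\infty)$. The case $s<0$ follows since $\rho$ is even.
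\end{proof}

Theorem~\ref{universal} requires three lemmas. The first passes from general kernels to CARMA kernels by means of the modified Sz\'asz operators of \cite{MT}.

\begin{lemma}\label{rational}
Let $g\geq0$ be a non-zero function in $L^1[0,\infty)\cap L^2[0,\infty)$. Then $g$ is a limit, in $L^1$ and $L^2$, of positive multiples of non-negative CARMA($p,p-1$) kernels with autoregressive polynomials of the form $(z+m)^p$, $m>0$. If $\Lap[g]$ has no zeroes in $\{\Re z>0\}$, these kernels can be chosen invertible.
\end{lemma}

\begin{proof}
For the last assertion we may assume that $\Lap[g]$ has no zeroes in $\C_+$, after replacing $g$ by $e^{-\varepsilon t}g(t)$. Put
\[
\pi_k(t)=e^{-mt}\frac{(mt)^k}{k!},\qquad c_k=\int_0^\infty g(t)\pi_k(t)\dd t,\qquad \mathcal T_mg=m\sum_{k\geq0}c_k\pi_k.
\]
The operator $\mathcal T_m$ has a symmetric Markov kernel, so it is a contraction of $L^1$ and of $L^2$. It maps $e^{-at}$, $a>0$, to $\frac m{m+a}e^{-amt/(m+a)}$. Since exponentials span a dense subspace, $\mathcal T_mg\to g$ in both norms as $m\to\infty$. The $c_k$ are positive and summable, so the series for $\mathcal T_mg$ also converges in both norms.

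With $w=m/(m+z)$, the sum of its first $p$ terms has Laplace transform
\[
w\sum_{k<p}c_kw^k=mc_0\,\frac{Q(z)}{(z+m)^p},
\]
where $Q$ is monic of degree $p-1$. If $z\in\C_+$, then $0<|w|\leq1$. On the closed unit disc, $\sum_{k<p}c_kw^k$ converges uniformly to $\Lap[g](m(1-w))$. If this limit has no zeroes there, $Q$ has no zeroes in $\C_+$ for large $p$.
\end{proof}

The second lemma is a positivity theorem in the tradition of P\'olya's multiplier theorem \cite{Polya}; see \cite{MS} for recent results of this kind. Let $\mathcal A$ be the space of real series $a=\sum_{k\in\Z}a_kw^k$, $w\in\T$, with $\sup_k(1+k^2)|a_k|<\infty$. We order $\mathcal A$ coefficientwise and put
\[
S=\sum_{k\in\Z}\frac{w^k}{1+k^2}.
\]
Since $S^2\leq cS$ for a constant $c$, a multiple of the above supremum makes $\mathcal A$ a commutative Banach algebra. Write $a\gg0$ if $a\geq\kappa S$ for some $\kappa>0$. We will repeatedly use the following facts. The set $\{a\gg0\}$ is open, and a compact subset of it admits a common $\kappa$. If $a\gg0$, then every element of $\mathcal A$ lies between two multiples of $a$, we have $e^a\gg0$, and $ab\gg0$ for every non-zero $b\geq0$.

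\begin{lemma}\label{positivity}
Let $A_0\in\mathcal A$ have exponentially decaying coefficients, suppose that $e^{A_0}\geq0$, and let $\varepsilon>0$. Put $A=A_0+\varepsilon S$. There is $K>0$ such that, with
\begin{equation}\label{Hdef}
H(u)=\exp\bigl(uA+K(1-u)^2w+\varepsilon u^2S\bigr),
\end{equation}
all Taylor coefficients of $u\mapsto e^{Mu}H(u)$ at $0$ are non-negative elements of $\mathcal A$ for every sufficiently large $M$.
\end{lemma}

\begin{proof}
Adding a constant to $A$ only shifts $M$, and we will do so twice.

\emph{Step 1: after adding a constant to $A$, we have $e^{K_0w}A\gg0$ for some $K_0>0$.} Choose $\ell\geq1$ such that the coefficients of $A_0+\frac\varepsilon2S$ are positive for $|k|\geq\ell$, and let $\Pi$ be the part of this series with $|k|\leq\ell$. Then $\Pi(x)\to\infty$ as $x\to0$ and as $x\to\infty$ in $(0,\infty)$. For large $C$, the polynomial $w^\ell(\Pi+C)$ is therefore positive on $[0,\infty)$. Up to a positive constant, it is a product of factors $w+\alpha$ with $\alpha>0$ and $w^2-2\alpha w+\beta$ with $\alpha^2<\beta$. The coefficient of $w^k$ in $e^{xw}(w^2-2\alpha w+\beta)$ is
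\[
\frac{x^{k-2}}{k!}\bigl(k^2-(1+2\alpha x)k+\beta x^2\bigr).
\]
For large $x$ the discriminant $(1+2\alpha x)^2-4\beta x^2$ is negative, so this is positive for all $k\geq0$. Hence $e^{K_0w}(\Pi+C)\geq0$ for some $K_0>0$. As $A+C\geq\Pi+C+\frac\varepsilon2S$, the claim follows.

\emph{Step 2: for a suitable $K$, we have $H(u)\gg0$ for all $u>0$.} Choose $u_0$ with $A+\varepsilon u_0S\gg0$. For $u\geq u_0$ the exponent in \eqref{Hdef} is $\gg0$, whatever the value of $K>0$. For $0\leq u\leq u_0$ write
\[
e^{uA}=1+u(A+R(u))+\sum_{j=2}^J\frac{u^jA^j}{j!},\qquad R(u)=\sum_{j>J}\frac{u^{j-1}A^j}{j!}.
\]
By Step 1 we can take $J$ so large that $e^{K_0w}(A+R(u))\geq0$ on $[0,u_0]$. Then $e^{JK_0w}e^{uA}\geq0$ on this interval. Next, $e^A$ is a positive multiple of $e^{A_0}e^{\varepsilon S}\gg0$, so there is $\delta\in(0,1)$ with $e^{uA}\geq0$ for $|u-1|\leq\delta$. With $K=JK_0/\delta^2$ it follows that $\exp(uA+K(1-u)^2w)\geq0$ on all of $[0,u_0]$. Multiplication by $e^{\varepsilon u^2S}\gg0$ proves the claim.

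\emph{Step 3: after adding another constant to $A$, we also have $H'(0)\gg0$.} Adding $C$ multiplies $H(u)$ by $e^{Cu}$, which preserves Step 2, and turns $H'(0)$ into
\[
Ae^{Kw}+(C-2Kw)e^{Kw}=Ae^{Kw}+\sum_{k\geq0}(C-2k)\frac{K^k}{k!}w^k.
\]
The first term is $\gg0$ by Step 1. The negative part of the second tends to $0$ in $\mathcal A$ as $C\to\infty$.

\emph{Step 4: coefficients of order $O(M)$.} Write $H(u)=\sum_jH_ju^j$ and
\[
e^{Mu}H(u)=\sum_{k\geq0}\frac{(Mu)^k}{k!}Y_k,\qquad Y_k=\sum_{j\geq0}\frac{k(k-1)\cdots(k-j+1)}{M^j}H_j.
\]
Fix $U>0$. For $k\leq UM$, the weight of $H_j$ lies in $[0,(k/M)^j]$ and differs from $(k/M)^j$ by at most $j^2U^{j-1}/M$. Since $H$ is entire,
\begin{equation}\label{Yconv}
\sup_{k\leq UM}\|Y_k-H(k/M)\|\to0,\qquad M\to\infty.
\end{equation}
Also, $Y_k=H_0+\frac kM(H_1+R_k)$ with $\|R_k\|\leq\sum_{j\geq2}\|H_j\|(k/M)^{j-1}$. Here $H_0=e^{Kw}\geq0$ and $H_1\gg0$. Hence there is $u_1>0$, independent of $M$, such that $Y_k\geq0$ for $k\leq u_1M$. On $[u_1,U]$ we use Step 2 and \eqref{Yconv}. Altogether, $Y_k\geq0$ for all $k\leq UM$ when $M$ is large.

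\emph{Step 5: the remaining coefficients.} We have $H(u)=e^{Kw}\exp(uB+u^2T)$ with $B=A-2Kw$ and $T=Kw+\varepsilon S\gg0$. Differentiating $e^{Mu}H(u)$ gives
\begin{equation}\label{recursion}
Y_{k+1}=Y_k+\frac1MBY_k+\frac{2k}{M^2}TY_{k-1}.
\end{equation}
Choose $b\geq1$ with $-bT\leq B\leq bT$ and $T^2\leq bT$, and let $M\geq5b^2$. Suppose that
\begin{equation}\label{indHyp}
\theta\coloneqq k/M\geq b,\qquad Y_{k-2},Y_{k-1},Y_k\geq0,\qquad Y_{k-2}\leq2Y_{k-1}.
\end{equation}
Using \eqref{recursion} with $k-1$ in place of $k$, we find $TY_k\leq(1+b^2/M+4b\theta/M)TY_{k-1}$. Consequently,
\[
M(Y_{k+1}-Y_k)\geq2\theta TY_{k-1}-bTY_k\geq\theta\Bigl(1-\frac{5b^2}M\Bigr)TY_{k-1}\geq0.
\]
Let $k_0=\lceil bM\rceil$. By \eqref{Yconv}, each of $Y_{k_0-2},Y_{k_0-1},Y_{k_0}$ tends to $H(b)\gg0$. For large $M$ they are thus non-negative, with $Y_{k_0-2}\leq2Y_{k_0-1}$ and $Y_{k_0-1}\leq2Y_{k_0}$. By induction, \eqref{indHyp} and $Y_{k+1}\geq Y_k$ hold for all $k\geq k_0$. Step 4 with $U=b+1$ covers $k\leq k_0$.
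\end{proof}

For a real, absolutely convergent, non-zero Fourier series $F$ in the variables $(w,v_1,\dots,v_n)\in\T^{n+1}$, $n\geq0$, let $\gamma_F(k,\boldsymbol m)$, $(k,\boldsymbol m)\in\Z\times\Z^n$, be the Fourier coefficients of $|F|^2$. Put $\rho_F=\gamma_F/\gamma_F(0,\boldsymbol0)$. The map $F\mapsto\rho_F$ is continuous with respect to the $\ell^1$-norms of the coefficients. If $F$ has finitely many terms, we set
\[
F^{[N]}(w)=F(w,w^N,w^{N^2},\dots,w^{N^n}).
\]
The map $(k,\boldsymbol m)\mapsto k+\sum_jm_jN^j$ is injective on any given finite set when $N$ is large. Identifying $\Z$ with $\Z\times\{\boldsymbol0\}$, we therefore have, for every finitely supported sequence $a$ on $\Z$,
\begin{equation}\label{flatten}
\|\rho_{F^{[N]}}-a\|_r=\|\rho_F-a\|_r\qquad\text{for large }N.
\end{equation}

\begin{lemma}\label{discrete}
Let $G$ be a non-zero polynomial with non-negative coefficients, let $r\in(2,\infty)$ and let $\delta>0$. There is a polynomial $f$ with non-negative coefficients and no zeroes in $\{|w|\leq1\}$ such that $\|\rho_f-\rho_G\|_r<\delta$.
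\end{lemma}

The idea is that $H$ joins the invertible series $H(0)=e^{Kw}$ to a series $H(1)$ close to a shift of $G$. We replace $u$ by a normalized sum of many long delays, and the factor $e^{Mu}$ then concentrates the spectral mass where $u$ is close to $1$. The representation of $G$ as an exponential in the first step is familiar from the theory of quasi-infinitely divisible laws \cite{LPS}.

\begin{proof}
\emph{Step 1: choice of $H$ and $M$.} Replacing $G(w)$ by $G(\theta w)$ with $\theta$ close to $1$, we may assume that $G$ has no zeroes on $\T$. If $\nu$ is its winding number, then $w^{-\nu}G=e^{A_0}$, with $A_0$ holomorphic near $\T$ and $A_0(1)$ real. The coefficients of $A_0$ are real and decay exponentially. Choose $\varepsilon>0$ so small that $G_\varepsilon=e^{A_0+2\varepsilon S}$ satisfies $\|\rho_{G_\varepsilon}-\rho_G\|_r<\delta$.

Let $H$ be given by Lemma~\ref{positivity}, and regard it as a function $H(w,u)$ on $\T\times\C$. Then $H(w,1)=G_\varepsilon(w)$, and $|H|+|\partial_uH|\leq C_1e^{C_1|u|^2}$ for some $C_1$. Put
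\[
\Psi(w,v)=e^{\sqrt Mv}H(w,v/\sqrt M),
\]
and let $V$ have the density $\pi^{-1}e^{-|v|^2}$ on $\C$. Completing the square gives
\begin{equation}\label{tilt}
e^{-M}\,\E|\Psi(w,V)|^2=\E|H(w,1+V/\sqrt M)|^2,\qquad M\geq16C_1.
\end{equation}
As $M\to\infty$, the right-hand side converges boundedly to $|G_\varepsilon(w)|^2$. Its sequence $c_M$ of Fourier coefficients thus converges to $\gamma_{G_\varepsilon}$ in $\ell^2$, and hence in $\ell^r$. Fix $M\geq16C_1$ so large that the conclusion of Lemma~\ref{positivity} holds and $\|c_M/c_M(0)-\rho_G\|_r<\delta$. For this $M$ there is $C_2$ such that
\begin{equation}\label{growth}
|\Psi(w,v)|+|\partial_v\Psi(w,v)|\leq C_2e^{|v|^2/8}.
\end{equation}

\emph{Step 2: many delays.} Let $v_1,\dots,v_n$ be independent and uniform on $\T$, and define
\[
V_n=\frac{v_1+\dots+v_n}{\sqrt n},\qquad F_n(w,v_1,\dots,v_n)=\Psi(w,V_n).
\]
By Lemma~\ref{positivity}, the coefficients of $F_n$ are non-negative and summable. The multinomial theorem gives $\E|V_n|^{2k}=n^{-k}\sum_{|\alpha|=k}(k!/\alpha!)^2\leq k!$, so that $\E e^{|V_n|^2/2}\leq2$. From \eqref{growth} and Parseval's identity we obtain
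\begin{equation}\label{l2bound}
\sup_{w\in\T}\E|\Psi(w,V_n)|^4\leq2C_2^4\qquad\text{and}\qquad\|\gamma_{F_n}\|_2^2\leq2C_2^4.
\end{equation}
By the first bound and the central limit theorem, $\E|\Psi(w,V_n)|^2$ converges boundedly to $\E|\Psi(w,V)|^2$. Hence $\gamma_{F_n}(\,\cdot\,,\boldsymbol0)\to e^Mc_M$ in $\ell^2$.

If $m_j\neq0$, then $\gamma_{F_n}(k,\boldsymbol m)$ does not change when a function independent of $v_j$ is subtracted from $|F_n|^2$. Subtracting $|\Psi(w,V_n-v_j/\sqrt n)|^2$ and using \eqref{growth}, we get
\[
|\gamma_{F_n}(k,\boldsymbol m)|\leq\frac{2C_2^2}{\sqrt n}\,\E e^{(|V_n|+1)^2/4}\leq\frac{4\sqrt e\,C_2^2}{\sqrt n}.
\]
Together with the second bound in \eqref{l2bound}, this gives
\[
\sum_{k\in\Z}\sum_{\boldsymbol m\neq\boldsymbol0}|\gamma_{F_n}(k,\boldsymbol m)|^r=O(n^{-(r-2)/2}).
\]
Since $r>2$, we can fix $n$ such that $\|\rho_{F_n}-\rho_G\|_r<\delta$.

\emph{Step 3: return to one variable.} By construction, $F_n=e^\Lambda$ for a continuous function $\Lambda$ on $\T^{n+1}$. Let $F$ be a finite partial sum of the Fourier series of $F_n$ such that
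\[
\|\rho_F-\rho_G\|_r<\delta\qquad\text{and}\qquad|F-e^\Lambda|<|e^\Lambda|\quad\text{on }\T^{n+1}.
\]
No negative powers of the $v_j$ occur in $F$. The terms which contain no $v_j$ come from $\Psi(w,0)=e^{Kw}$, so they contain no negative powers of $w$. For large $N$, $f=F^{[N]}$ is therefore a polynomial with non-negative coefficients, and $\|\rho_f-\rho_G\|_r<\delta$ by \eqref{flatten}. The second inequality in the display shows that $F$, and hence $f$ on $\T$, has a continuous logarithm. By the argument principle, $f$ has no zeroes in the closed unit disc.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{universal}]
Clearly \ref{u3} implies \ref{u2}. If $g\geq0$, then $(\gamma_g(t_j-t_k))_{j,k}=\int\boldsymbol b(s)\boldsymbol b(s)^\top\dd s$ with $b_j(s)=g(t_j+s)\geq0$. Since the completely positive matrices form a closed convex cone, \ref{u2} implies \ref{u1}.

Assume \ref{u1}. As $\tau\to\infty$, the function $\rho^\tau(t)=(1-|t|/\tau)_+\rho(t)$ tends to $\rho$ uniformly and in $L^r$. It suffices to approximate $\rho^\tau$, and in doing so we may assume $r<\infty$. For a sequence $a$, let $I_\Delta a$ be the function which interpolates linearly between the points $(k\Delta,a(k))$. Then
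\begin{equation}\label{interp}
\|I_\Delta a\|_\infty+\|I_\Delta a\|_r\leq(1+\Delta^{1/r})\|a\|_r.
\end{equation}
Take $\Delta=\tau/m$ and $a(k)=\rho^\tau(k\Delta)$. As the integer $m$ grows, $I_\Delta a\to\rho^\tau$ in both norms, so it suffices to approximate $I_\Delta a$ for fixed $m$.

Write $(\rho((j-k)\Delta))_{0\leq j,k<m}=\boldsymbol B\boldsymbol B^\top$, where $\boldsymbol B$ has non-negative entries. Let $b_1,\dots,b_\ell$ be the polynomials whose coefficients are the columns of $\boldsymbol B$. Summation along diagonals shows that $\sum_l|b_l|^2$ has the Fourier coefficients $ma(k)$. With $\ell n$ auxiliary variables $v_{lj}$, put
\[
F=\frac1{\sqrt n}\sum_{l=1}^\ell\sum_{j=1}^nb_l(w)v_{lj}.
\]
Then $\rho_F(\,\cdot\,,\boldsymbol0)=a$, and $\rho_F$ has $O(n^2)$ further non-zero values, each of size $O(1/n)$. Thus $\|\rho_F-a\|_r=O(n^{2/r-1})\to0$. By \eqref{flatten} and Lemma~\ref{discrete}, $a$ is an $\ell^r$-limit of sequences $\rho_f$, where $f=\sum_kf_kw^k$ is a polynomial with non-negative coefficients and no zeroes in the closed unit disc.

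For such an $f$, let $g$ equal $f_k$ on $[k\Delta,(k+1)\Delta)$. Then $\rho_g=I_\Delta\rho_f$, which is close to $I_\Delta a$ by \eqref{interp}. Moreover, $\Lap[g](z)=f(e^{-\Delta z})(1-e^{-\Delta z})/z$ has no zeroes in $\{\Re z>0\}$. By Lemma~\ref{rational}, $\rho_g$ is a limit, uniformly and in $L^r$, of autocorrelation functions of non-negative, causal and invertible CARMA($p,p-1$) processes. These belong to $\mathcal R$, so \ref{u3} holds.
\end{proof}

The difficulty in Theorem~\ref{rigid} is that the approximating kernels may drift off to infinity, in which case Hurwitz's theorem says nothing about their limit. The next lemma describes the phases that can arise in this way. It is in the spirit of Horowitz's theorem \cite{Horowitz} that the non-constant Taylor coefficients of zero-free functions bounded by one in the disc stay uniformly below one in modulus, although that result is not used.

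Call a function on $\{\Im\zeta>0\}$ \emph{admissible} if it has the form $D(\zeta)=e^{ix\zeta}O(\zeta)$, where $x\in\R$ and $O$ is outer with $|O|\leq1$. This class is invariant under unimodular constant factors and under the substitutions $\zeta\mapsto y+\delta\zeta$ with $y\in\R$ and $\delta>0$.

\begin{lemma}\label{phase}
Let $\theta\colon\R\to\R$ be real-analytic. If the boundary values of admissible functions $D_n$ converge to $e^{i\theta}$ in $L^1_{\mathrm{loc}}(\R)$, then $\theta$ is a polynomial of degree at most three.
\end{lemma}

\begin{proof}
For admissible $D$ put
\[
\kappa(D)=\frac1\pi\int_\R\frac{-\log|D(s)|}{(1+s^2)^2}\dd s\in[0,\infty),
\]
and write $m_n=-\log|D_n|\geq0$ on $\R$.

\emph{Step 1: if $\kappa(D_n)\to\kappa<\infty$, then $\theta'''\equiv6\kappa$.} Let $k(s,\zeta)=(1+s\zeta)/(s-\zeta)$ and $k(\infty,\zeta)=\zeta$, so that $\Im k\geq0$. Up to a real affine function, $-i\log D_n(\zeta)$ equals $\pi^{-1}\int k(s,\zeta)m_n(s)(1+s^2)^{-1}\dd s$. The identity $k=\zeta+(1+\zeta^2)(s+k)/(1+s^2)$ therefore gives
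\[
D_n=e^{iq_n}E_n,\qquad E_n(\zeta)=\exp\Bigl(i(1+\zeta^2)\int k(s,\zeta)\,\sigma_n(\mathrm{d} s)\Bigr).
\]
Here $q_n$ is a real polynomial of degree at most two, and $\sigma_n(\mathrm{d} s)=\pi^{-1}m_n(s)(1+s^2)^{-2}\dd s$ has mass $\kappa(D_n)$.

The $E_n$ are uniformly bounded on each half-disc $\{|\zeta|\leq R,\ \Im\zeta>0\}$, $R\geq1$. Indeed, $k$ is bounded there for $|s|>2R$, while for $|s|\leq2R$ the imaginary part of
\[
(1+\zeta^2)k=(1+s^2)k-(s+\zeta)(1+s\zeta)
\]
is bounded from below. Along a subsequence, $\sigma_n$ converges weakly on $\R\cup\{\infty\}$ to a measure $\sigma$ of mass $\kappa$. Then $E_n\to E\coloneqq\exp(i(1+\zeta^2)N)$ in the open half-plane, where $N(\zeta)=\int k(s,\zeta)\,\sigma(\mathrm{d} s)$.

The primitives of $E_n$ that vanish at $i$ are uniformly Lipschitz on half-discs. They thus extend to the closed half-plane and converge there to a continuous function $\mathcal E$, which is a primitive of $E$ in the interior. In particular,
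\begin{equation}\label{primitive}
\mathcal E(b)-\mathcal E(a)=\lim_n\int_a^bE_n(y)\dd y=\lim_n\int_a^be^{i\theta(y)-iq_n(y)}\dd y,\qquad a<b.
\end{equation}
Suppose that the non-constant coefficients of $q_n$ are unbounded. Then the last limit is $0$, by van der Corput's lemma if the quadratic coefficients are unbounded and by the Riemann--Lebesgue lemma otherwise. So $\mathcal E$ is constant on $\R$, hence everywhere by the reflection principle. This is impossible as $E$ has no zeroes.

We may thus assume, after reducing the constant terms modulo $2\pi$, that $q_n\to q$. By \eqref{primitive}, $\mathcal E$ coincides on $\R$ with a primitive of $e^{i(\theta-q)}$, which is holomorphic near $\R$. By the reflection principle again, $E=e^{i(\theta-q)}$ near $\R$. Hence $(1+\zeta^2)N$ and $\theta-q$ differ there by a real constant. In particular, $N$ extends continuously to $\R$ with real values, and the Stieltjes inversion formula gives $\sigma(\R)=0$. It follows that $N(\zeta)=\kappa\zeta$ and $\theta'''\equiv6\kappa$.

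\emph{Step 2: $\kappa(D_n)$ cannot tend to infinity.} Suppose that it does. Choose positive numbers $\varepsilon_n\to0$ with $\int_{-2}^2|D_n-e^{i\theta}|\leq\varepsilon_n^2$. By the Hardy--Littlewood maximal inequality, for large $n$ there is a common Lebesgue point $y_n\in[-1,1]$ of $D_n$ and $m_n$ such that
\begin{equation}\label{maximal}
\frac1{2\delta}\int_{y_n-\delta}^{y_n+\delta}|D_n(y)-e^{i\theta(y)}|\dd y\leq\varepsilon_n,\qquad0<\delta\leq1.
\end{equation}
In particular $|D_n(y_n)|\geq1-\varepsilon_n$, so $m_n(y_n)\to0$. The function
\[
\kappa_n(\delta)\coloneqq\kappa\bigl(D_n(y_n+\delta\,\cdot\,)\bigr)=\frac1\pi\int_\R\frac{\delta^3m_n(s)}{(\delta^2+(s-y_n)^2)^2}\dd s
\]
is continuous on $(0,1]$, tends to $m_n(y_n)/2$ as $\delta\to0$, and is at least $\delta^3\kappa(D_n)/9$. For large $n$ there are therefore $\delta_n\to0$ with $\kappa_n(\delta_n)=1$. By \eqref{maximal} and the continuity of $\theta$, the admissible functions $e^{-i\theta(y_n)}D_n(y_n+\delta_n\zeta)$ converge to $1$ in $L^1_{\mathrm{loc}}(\R)$. Applied to them, Step 1 gives $0=6$, a contradiction.

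Thus $\kappa(D_n)$ has a convergent subsequence, and Step 1 completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rigid}]
Normalize $g$ so that $\|g\|_2=1$, and put $\rho=\rho_g$ and $b=a/4$. By \eqref{energy}, $\int e^{at}g_*(t)^2\dd t<\infty$. Hence $e^{bt}g_*(t)$ and $e^{b|t|}\rho(t)$ are integrable, and $F_*\coloneqq\Lap[g_*]$ is bounded and holomorphic on $\{\Re z>-b\}$. If $g_*\geq0$, then Lemma~\ref{rational} applied to $g_*$ provides the required sequence.

Conversely, let $\rho_n\in\mathcal R$ converge to $\rho$ in $L^r$. Since $|\rho_n-\rho|\leq2$, the convergence holds in $L^2$. Let $g_n\geq0$ be the corresponding kernels, scaled so that $\|g_n\|_2=1$, and recall that $F_n\coloneqq\Lap[g_n]$ is outer. By Plancherel's theorem, $|F_n|^2\to|F_*|^2$ in $L^2(i\R)$. These functions all have the same integral, so they also converge in $L^1(i\R)$ by Scheff\'e's lemma. Thus $\rho_n\to\rho$ uniformly.

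\emph{Step 1: the kernels are compact up to translation.} For $\delta>0$ put $J_j=[j\delta,(j+1)\delta)$ and $c_j=\delta^{-1/2}\int_{J_j}g_n$. Then $c_j^2\leq\int_{J_j}g_n^2$ and
\[
1-\sum_jc_j^2=\frac1{2\delta}\sum_j\iint_{J_j^2}(g_n(s)-g_n(t))^2\dd s\dd t\leq2\sup_{|t|\leq\delta}(1-\rho_n(t)).
\]
The right-hand side tends to $0$ with $\delta$, uniformly in $n$. Because $g_n\geq0$, we also have
\[
\sum_jc_j^2c_{j+l}^2\leq\Bigl(\sum_jc_jc_{j+l}\Bigr)^2\leq\Bigl(\frac1\delta\int_{(l-1)\delta}^{(l+1)\delta}\rho_n\Bigr)^2\leq\frac2\delta\int_{(l-1)\delta}^{(l+1)\delta}\rho_n^2.
\]
Let $\xi_n$ and $\xi_n'$ be independent with density $g_n^2$. Summing over $|l|>\ell$, we obtain
\[
\Prob\bigl(|\xi_n-\xi_n'|\leq(\ell+1)\delta\bigr)\geq\Bigl(\sum_jc_j^2\Bigr)^2-\frac4\delta\int_{|t|\geq\ell\delta}\rho_n^2.
\]
As $(\rho_n)$ converges in $L^2$, choosing first $\delta$ small and then $\ell$ large shows that $(\xi_n-\xi_n')$ is tight. So is $(\xi_n-x_n)$, where $x_n$ is a median of $\xi_n$. Moreover, $\|g_n(\,\cdot+t)-g_n\|_2^2=2(1-\rho_n(t))$. By the Kolmogorov--Riesz theorem, $g_n(\,\cdot+x_n)$ converges in $L^2(\R)$, along a subsequence, to a function $f\geq0$ with $\gamma_f=\rho$.

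By Tonelli's theorem,
\[
\int e^{bt}f(t)\dd t\int e^{-bt}f(t)\dd t=\int e^{bt}\rho(t)\dd t<\infty,
\]
so $\Lap[f]$ is bounded and holomorphic on the strip $\{|\Re z|<b\}$. The quotient $\Theta=\Lap[f]/F_*$ is meromorphic on this strip and has modulus one on $i\R$. It is therefore holomorphic near $i\R$.

\emph{Step 2: reduction to Lemma~\ref{phase}.} We have $e^{x_nz}F_n\to\Lap[f]$ in $L^2(i\R)$. Passing to a subsequence, we may assume that the convergence holds almost everywhere and that $\sup_n|F_n|\in L^2(i\R)$. Write $F_n/F_*=O_n/\widetilde O_n$, where $O_n$ and $\widetilde O_n$ are the outer functions which are positive at $z=1$ and have the boundary moduli $\min\{1,|F_n/F_*|\}$ and $\min\{1,|F_*/F_n|\}$, respectively. By dominated convergence,
\[
-\log\widetilde O_n(1)=\frac1\pi\int_\R\log^+\Bigl|\frac{F_n(iy)}{F_*(iy)}\Bigr|\frac{\mathrm{d} y}{1+y^2}\to0.
\]
Hence
\[
\frac1\pi\int_\R|\widetilde O_n(iy)-1|^2\frac{\mathrm{d} y}{1+y^2}\leq2-2\widetilde O_n(1)\to0.
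\]
On $i\R$, the functions $e^{x_nz}O_n$ thus converge to $\Theta$ locally in measure. They are bounded by one there, so they converge in $L^1_{\mathrm{loc}}$. Lemma~\ref{phase} applies in the variable $\zeta=iz$. Since $\Theta(\bar z)=\overline{\Theta(z)}$, it gives
\[
\Lap[f](z)=\pm e^{\alpha z+\beta z^3}F_*(z),\qquad|\Re z|<b,
\]
for some real $\alpha$ and $\beta$.

\emph{Step 3: the cubic term vanishes.} If $\beta\neq0$, choose $x\in(-b,b)$ with $\beta x<0$. Since $\Lap[f]$ is bounded, $|F_*(x+iy)|\leq Ce^{-3|\beta x|y^2}$. But $F_*$ is a bounded non-zero holomorphic function on $\{\Re z>x\}$, so $\log|F_*(x+iy)|/(1+y^2)$ is integrable. This contradiction shows that $\beta=0$, and hence $f=\pm g_*(\,\cdot+\alpha)$. As $f\geq0$ and $F_*>0$ on $(0,\infty)$, we conclude that $g_*\geq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{CARMA}]
In the proofs of Theorems~\ref{universal} and~\ref{rigid}, the approximating models were supplied by Lemma~\ref{rational}, and so they have the stated form.
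\end{proof}

\begin{proof}[Proof of Corollary~\ref{exact}]
An interior point $v$ of $\mathcal V$ is interior to a simplex with vertices in $\mathcal V$. Choose a completely positive function for each vertex. For $x$ in the simplex, let $\rho^x$ be the convex combination of these functions that has the values $x$ at $t_1,\dots,t_d$. Its spectral probability measure $\mu_x$ has no atoms, because $\rho^x$ vanishes at infinity. For small $\theta\in\R^d$ put $E_\theta(z)=1+\sum_k\theta_ke^{-t_kz}$ and
\[
\Lambda_j(x,\theta)=\frac{\int\cos(t_jy)|E_\theta(iy)|^2\,\mu_x(\mathrm{d} y)}{\int|E_\theta(iy)|^2\,\mu_x(\mathrm{d} y)},\qquad j=1,\dots,d.
\]
The map $\Lambda$ is smooth and $\Lambda(x,0)=x$. The derivative $\partial_\theta\Lambda(v,0)$ is twice the covariance matrix of the functions $\cos(t_jy)$ under $\mu_v$. It is invertible, since a non-trivial combination of these functions has countable level sets. By the implicit function theorem in the variable $x$, there is a pair $(x,\theta^0)$ with all $\theta^0_k>0$ and $\sum_k\theta_k^0<1$, such that $\Lambda(x,\theta^0)=v$ and $\partial_\theta\Lambda(x,\theta^0)$ is invertible.

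By Theorem~\ref{CARMA}, $\rho^x$ is the uniform limit of the autocorrelation functions of non-negative, causal and invertible CARMA processes with polynomials $(P_n,Q_n)$, $\deg Q_n=\deg P_n-1$. For $\theta$ in a small closed ball around $\theta^0$, the function
\[
\Bigl(1+\sum_k\theta_k(1+t_kz/n)^{-n}\Bigr)\frac{Q_n(z)}{P_n(z)}
\]
defines another process of this kind. On $i\R$, the first factor converges to $E_\theta$ boundedly and locally uniformly, and the normalized spectral measures of $Q_n/P_n$ converge weakly to $\mu_x$. The autocorrelations of the new process at $t_1,\dots,t_d$ are therefore continuous functions of $\theta$ which converge uniformly on the ball to $\Lambda(x,\theta)$. This limit is a local diffeomorphism sending $\theta^0$ to $v$. By the stability of the Brouwer degree, the value $v$ is attained for large $n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{reflect}]
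The function $Q_*/P$ is outer, is positive on $(0,\infty)$, and has the same modulus as $Q/P$ on $i\R$. The first assertion is thus a special case of Theorem~\ref{rigid}. By Lemma~\ref{rational}, the function $\rho_g$ of Example~\ref{step} is an $L^2$-limit of autocorrelation functions of non-negative causal CARMA($p,p-1$) processes. It lies outside the $L^2$-closure of $\mathcal R$, and hence so do all but finitely many of these functions.
\end{proof}

\end{document}
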